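# A note on Apresjan Hierarchies and the Independence of Regular Linkage Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

With each of seven standard linkage functions, the Hierarchical Agglomerative Clustering (HAC) algorithm is known to form all Apresjan clusters. We prove converses of this fact. Call a linkage function *regular* if it is a monotone and homogeneous function of the matrix of between-cluster dissimilarities, invariant under relabelling and uniform replication. Regular linkage functions always form all Apresjan clusters. We show that every dataset can be enlarged so that any finitely many distinct regular linkage functions induce arbitrarily prescribed binary hierarchies on the original objects. If the original dissimilarities may also be chosen, the Apresjan clusters can be made to induce any hierarchy contained in all the prescribed ones. For the seven standard linkage functions, the latter conclusion holds in Euclidean space with three points per object, and two points per object do not suffice.

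**Keywords—** Apresjan hierarchy, Hierarchical Agglomerative Clustering, Linkage function, User's dilemma.

## 1 Introduction

A subset $C$ of a dataset is an *Apresjan cluster* when each of its elements is strictly closer to the rest of $C$ than to anything outside $C$ [3]. Any two such clusters are nested or disjoint, and together they form the *Apresjan hierarchy*.

The output of the HAC algorithm depends on a linkage function, whose choice is an instance of the user's dilemma [11, 12]. Apresjan clusters largely escape this dilemma. They are formed by the single, complete and average linkages [4, 6, 8]. Bertrand and Diatta [7] gave a general sufficient condition for this to happen, and added the median, weighted average, Hausdorff and minimax linkages to the list. Dreveton *et al.* [10] characterized the recursive update rules with this property.

These results exhibit something that the methods share, and leave open whether they share more. One might expect them to. The average linkage lies between the single and complete linkages, two power means with close exponents take close values, and one linkage function may be the mean or the minimum of two others. We show that no relation of this kind constrains the hierarchies induced on a set of objects inside a larger dataset. Our results are the following.

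1. **Independence.** Given finitely many distinct regular linkage functions (Definition 2.2), any dataset can be enlarged so that they induce arbitrarily prescribed binary hierarchies on its $n$ original objects, however ties are broken (Theorem 4.3). For linkage functions that commute with translations, $O(n)$ added points suffice. This order is optimal when there are at least two functions.
2. **The Apresjan constraint is the only one.** For such a family, we determine exactly which Apresjan hierarchy and which linkage hierarchies can be induced together on a subset of a dataset. The former must be contained in each of the latter, and nothing else is required (Theorem 4.4).
3. **The standard linkage functions.** For the seven linkage functions of [7], two of which are not regular, the same characterization holds when each object is replaced by just three points of a Euclidean space (Theorem 5.1).
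4. **No added points.** For the single linkage together with the complete, average or weighted average linkage, we characterize the pairs of hierarchies that arise from a dissimilarity without ties (Proposition 5.4).

The closest earlier results in this direction concern particular methods. Ackerman *et al.* [2] showed that a partition found by the average linkage survives all reweightings of the data only if its classes are Apresjan clusters. Balcan *et al.* [5] showed, for certain one-parameter families of linkage functions, that every parameter value is the best one for some distribution of instances. Our question is modelled on Saari's theorem that linearly independent positional voting rules can return arbitrary rankings on a common profile [13]. Here the linkage functions need only be distinct.

Section 2 fixes the terminology and Section 3 establishes basic properties of regular linkage functions. Section 4 contains the general theorems. Section 5 treats the standard linkage functions.

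## 2 Background

A *dataset* $(S,d)$ is a finite nonempty set with a symmetric map $d$ that vanishes on the diagonal and is positive elsewhere. A *hierarchy* on $S$ is a family of nonempty subsets, pairwise nested or disjoint, that contains $S$ and the singletons. The *children* of a member are the maximal members strictly contained in it. A hierarchy is *binary* if every non-singleton member has two children.

The HAC algorithm with linkage function $D$ starts from the singletons and repeatedly merges two current clusters $A,B$ that minimize $D(A,B)$. We always have $D(\{x\},\{y\})=d(x,y)$. As in [7], a *$D$-linkage hierarchy* is the binary hierarchy produced by any run, with any tie-breaking and without pruning.

**Notation 2.1.** For a hierarchy $\mathcal H$ and disjoint $X,Y\in\mathcal H$, let $X\vee Y$ be the smallest member of $\mathcal H$ containing both, and let $\ell_{\mathcal H}(X,Y)=|X\vee Y|$. We identify points with singletons, so that $\ell_{\mathcal H}(x,y)=\ell_{\mathcal H}(X,Y)$ for all $x\in X$ and $y\in Y$. We write $\ell_i$ for $\ell_{\mathcal H_i}$, and $d[A,B]$ for the matrix $(d(a,b))_{a\in A,\,b\in B}$.

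**Definition 2.2** (Regular linkage function). A linkage function $D$ is *regular* if $D(A,B)=\varphi(d[A,B])$, where $\varphi$ is defined on all matrices with positive entries and satisfies:

- **(R1)** $\varphi$ is unchanged by transposition and by permutations of rows or of columns;
- **(R2)** $\varphi$ is unchanged by *replication*, that is, by repeating every row $p$ times and every column $q$ times, for any $p,q\ge1$;
- **(R3)** $\varphi(M)\le\varphi(M')$ whenever $M\le M'$ entrywise;
- **(R4)** $\varphi(tM)=t\varphi(M)$ for $t>0$, and $\varphi$ equals $1$ on the $1\times1$ matrix $(1)$.

It is *affine* if, in addition, adding $t>0$ to all entries adds $t$ to $\varphi$. Regular linkage functions are *distinct* if their functions $\varphi$ are.

Conditions (R1) and (R3) are close to the axioms of [1], and (R2) is related to the proportion admissibility conditions of [12]. By (R2)–(R4),
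$$\min M\le\varphi(M)\le\max M. \tag{1}$$

**Example 2.3.** The single, complete, average and median linkages take the minimum, maximum, mean and median of the entries. The Hausdorff linkage takes the largest of all row minima and column minima. These five are regular and affine. So are the quantiles of the entries and the optimal transport cost between the uniform distributions on the two clusters. All power means of the entries are regular. Convex combinations, minima and maxima of finitely many regular linkage functions are regular.

Two standard linkage functions are not regular, because they depend on more than $d[A,B]$. The *minimax linkage* is $\min_{u\in A\cup B}\max_{v\in A\cup B}d(u,v)$. The *weighted average linkage* is defined by $D(A_1\cup A_2,B)=\frac12[D(A_1,B)+D(A_2,B)]$ when $A_1$ and $A_2$ are merged.

**Definition 2.4** (Realization). Let $S\subseteq T$. The *trace* on $S$ of a hierarchy on $T$ consists of the nonempty intersections of its members with $S$. Given linkage functions $D_1,\dots,D_m$, a dataset on $T$ *realizes* binary hierarchies $\mathcal H_1,\dots,\mathcal H_m$ on $S$ if, for each $i$, every $D_i$-linkage hierarchy has trace $\mathcal H_i$.

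The trace of a binary hierarchy is binary. It therefore equals $\mathcal H_i$ as soon as it is contained in $\mathcal H_i$.

## 3 Preliminary results

The first lemma will be used to show that a run follows a prescribed hierarchy.

**Lemma 3.1.** *Let $\mathcal H$ be a binary hierarchy on $S$, and $\mathcal P$ a partition of $S$ into members of $\mathcal H$. If $X,Y\in\mathcal P$ and $X\cup Y\notin\mathcal H$, then there are distinct $X',Y'\in\mathcal P$ with $X'\cup Y'\in\mathcal H$ and $X'\cup Y'\subsetneq X\vee Y$.*

*Proof.* The set $X\vee Y$ is a union of at least three members of $\mathcal P$. Take a minimal member of $\mathcal H$ inside it that is a union of at least two members of $\mathcal P$. By minimality, its two children belong to $\mathcal P$. ∎

The sufficient condition of [7, Theorem 4.11] is, in substance, that for every Apresjan cluster $C$,
$$D(X,Y)<D(X,Z)\quad\text{for all disjoint nonempty }X,Y\subseteq C\text{ and all nonempty }Z\subseteq S\setminus C. \tag{2}$$

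**Proposition 3.2.** *A regular linkage function $D$ satisfies (2) on every dataset. Hence every $D$-linkage hierarchy contains the Apresjan hierarchy.*

*Proof.* Let $f$ be the column vector with entries $\max_{y\in Y}d(x,y)$, for $x\in X$. As $C$ is an Apresjan cluster, there is $t>1$ with $d(x,z)\ge tf_x$ for all $x\in X$ and $z\in Z$. By (R2)–(R4),
$$D(X,Y)\le\varphi(f)<\varphi(tf)\le D(X,Z).$$
Thus, while $C$ is a union of several current clusters, none of them can be merged with a cluster outside $C$. So $C$ is eventually formed. ∎

For linkage functions that ignore the positions of the entries, replication invariance is exactly what condition (2) demands.

**Proposition 3.3.** *Suppose that $\varphi$ satisfies (R3) and (R4) and depends only on the multiset of entries. Then it is regular if and only if (2) holds on every dataset.*

*Proof.* It remains to derive (R2) from (2). Let $f$ be a positive vector indexed by $X$, and let $f^{(p)}$ be the multiset of its entries, each repeated $p$ times. Take $t>1$ and sets $Y,Z$ of sizes $p,q$. Put $d(x,y)=f_x$, $d(x,z)=tf_x$ and $d(y,z)>\max f$, and let the dissimilarities inside each of $X,Y,Z$ be less than $\min f$.

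Then $X\cup Y$ is an Apresjan cluster, so $\varphi(f^{(p)})<t\varphi(f^{(q)})$. Letting $t\to1$ and exchanging $p$ and $q$ gives $\varphi(f^{(p)})=\varphi(f^{(q)})$. ∎

We next measure how long a linkage function can disregard a few small dissimilarities.

**Definition 3.4** (Tolerance). The *tolerance* of a regular linkage function is
$$L=\sup_M\frac{\varphi(M)}{\min M}\in[1,\infty].$$
A matrix is *$(a,b,\delta)$-sparse* if all its entries are at least $a$, and those smaller than $b$ lie in a submatrix having at most a fraction $\delta$ of the rows and at most a fraction $\delta$ of the columns.

The single linkage has tolerance $1$, the complete linkage has infinite tolerance, and $\min\{\max M,\,2\min M\}$ has tolerance $2$.

**Lemma 3.5.** *Let $\varphi$ be regular and $0<\lambda<L$. There are $\delta\in(0,1]$ and $\Lambda\ge1$ such that $\varphi(M)>\lambda a$ for all $a>0$ and all $(a,\Lambda a,\delta)$-sparse matrices $M$. If $\varphi$ is affine, $\delta$ can be chosen independently of $\lambda$.*

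*Proof.* Choose a $p\times q$ matrix $M_0$ with $\min M_0=1$ and $\varphi(M_0)>\lambda$. Put $\Lambda=\max M_0$ and $\delta=1/\max(p,q)$. By (R4) we may assume that $a=1$.

Let $M$ have size $r\times s$, and replicate both matrices to size $pr\times qs$. The exceptional submatrix of the replicated $M$ has at most $r$ rows and $s$ columns. The replicated $M_0$ contains an $r\times s$ submatrix of ones. After permutations, the first matrix therefore dominates the second, and $\varphi(M)\ge\varphi(M_0)>\lambda$.

Now let $\varphi$ be affine. If $\varphi=\min$, any $\delta$ works. Otherwise take $M_1$ with $\varphi(M_1)>\mu=\min M_1$. For $t>0$, the matrix with entries $1+t\,(M_1(u,v)-\mu)$ has minimum $1$ and value $1+t(\varphi(M_1)-\mu)$. This value is unbounded in $t$, so $M_0$ can be taken of the same size for all $\lambda$. ∎

Let $U$ be a dataset, and let $U_p$ ($p\in U$) be disjoint datasets of equal cardinality. Rescale them so that their dissimilarities are smaller than all positive dissimilarities of $U$. Their *substitution* into $U$ is their union, with dissimilarity $d_U(p,q)$ between all points of $U_p$ and all points of $U_q$ for $p\ne q$.

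**Lemma 3.6.** *On a substitution, a run with a regular linkage function first forms all the sets $U_p$, each through a valid run on $U_p$, and then merges them as in a valid run on $U$. Every Apresjan cluster of a set $U_p$ remains one, and $\bigcup_{p\in C}U_p$ is an Apresjan cluster whenever $C$ is one of $U$.*

*Proof.* By (1), all merges inside the sets $U_p$ come first. By (R2), the later linkage values are those of $U$. The last assertion follows from the definition of an Apresjan cluster. ∎

**Remark 3.7.** We shall use two further observations.

(a) All the linkage functions considered are continuous in $d$. For regular ones this follows from (R3) and (R4). Only finitely many comparisons can occur on a given set, so every run on a sufficiently small perturbation of $d$ is also a valid run on $d$. Realizations are therefore stable under perturbation.

(b) Adding a constant $c>0$ to all positive dissimilarities preserves the Apresjan clusters, and also the runs of the affine, minimax and weighted average linkages. For large $c$ the result is a Euclidean distance [9]. Indeed, after division by $c$ its Gram matrix at a base point tends to that of a regular simplex, which is positive definite.

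## 4 Independence of the hierarchies generated by distinct regular linkage functions

In this section, $D_1,\dots,D_m$ are distinct regular linkage functions, with functions $\varphi_i$ and tolerances $L_i$.

We first build a decision tree in which each $D_i$ follows its own path. We then attach to each object a set of points on which the HAC algorithm executes this tree, so that the object joins a different cluster under each $D_i$. Finally, these clusters are connected according to the prescribed hierarchies.

In a rooted tree, let $V$ be the set of non-root nodes, and let $P(\nu)$ be the set of non-root nodes on the path from the root to $\nu$, including $\nu$ if $\nu\in V$. Descendants are always strict. Two distinct nodes are *incomparable* if neither descends from the other.

**Lemma 4.1.** *There are a finite rooted tree, distinct nodes $\nu_1,\dots,\nu_m$, and square matrices $K_\nu$ ($\nu\in V$) of a common size, with entries at least $1$, such that for every $i$:*

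- **(S1)** *if $\nu\in P(\nu_i)$, then $\varphi_i(K_\nu)<L_i$;*
- **(S2)** *if $\nu\in P(\nu_i)$ and $\rho\neq\nu$ is a descendant of the parent of $\nu$, then $\varphi_i(K_\nu)<\varphi_i(K_\rho)$;*
- **(S3)** *if $\rho$ is a descendant of $\nu_i$, then $\varphi_i(K_\rho)\ge L_i$.*

*In particular, $\nu_i$ is a leaf when $L_i=\infty$.*

*Proof.* For each pair $i\ne j$, choose a matrix on which $\varphi_i$ and $\varphi_j$ differ. By (R2) and (R4), we may assume that these matrices are square, have a common size, and have minimum entry $1$. Let $\mathcal K$ be their set.

Each node $\pi$ will carry a nonempty set of indices $I_\pi$, and the root carries $\{1,\dots,m\}$. If $I_\pi=\{i\}$, then $\pi$ is a leaf and we put $\nu_i=\pi$. Otherwise let
$$v_\pi=\min\{\varphi_i(K):\ i\in I_\pi,\ K\in\mathcal K,\ \text{the values }\varphi_j(K),\ j\in I_\pi,\text{ are not all equal}\}.$$
Then $1\le v_\pi\le L_i$ for all $i\in I_\pi$. At most one $i\in I_\pi$ has $L_i=v_\pi$, since two such functions would both take the value $v_\pi$ on the matrix chosen to distinguish them. There are two cases.

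- If $L_i=v_\pi$ for some $i\in I_\pi$, put $\nu_i=\pi$. Give $\pi$ one child, carrying $I_\pi\setminus\{i\}$ and the constant matrix with entries $v_\pi$.
- Otherwise, take $K$ attaining the minimum and give $\pi$ two children. The first carries $K$ and $\{i\in I_\pi:\varphi_i(K)=v_\pi\}$. The second carries the constant matrix with entries $v_\pi$ and the remaining indices.

The index sets strictly decrease, so the construction ends, and the nodes $\nu_i$ are distinct. If $\nu$ is a child of $\pi$ and $i\in I_\nu$, then $\varphi_i(K_\nu)=v_\pi<L_i$. This is (S1).

The numbers $v_\pi$ do not decrease down the tree. Moreover, a matrix of $\mathcal K$ used below $\pi$ distinguishes two indices of $I_\pi$. Hence
$$\varphi_i(K_\rho)\ge v_\pi\quad\text{for all }i\in I_\pi\text{ and all descendants }\rho\text{ of }\pi.$$
This gives (S3), and (S2) with a weak inequality.

Number the nodes in order of nondecreasing depth, placing each first child before its sibling. In (S2), the node $\rho$ can precede $\nu$ only if $\rho$ is a first child and $\nu$ is its sibling. In that case the inequality is already strict. Multiply the matrix of the $r$-th node by $1+r\eta$. For small $\eta>0$, this makes (S2) strict and preserves (S1) and (S3). ∎

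When a run follows one branch of this tree, the small dissimilarities belonging to other branches must be confined to small submatrices. We arrange this with a group of Heisenberg type, a standard device for avoiding short cycles.

Let $N$ be a prime. For $a,a'\in\mathbb F_N^V$, define $B(a,a')\in\mathbb F_N^{V\times V}$ by
$$B(a,a')_{\rho\tau}=\begin{cases}a_\rho a'_\tau&\text{if }\rho\text{ and }\tau\text{ are incomparable},\\ 0&\text{otherwise.}\end{cases}$$
Since $B$ is bilinear, $\Gamma=\mathbb F_N^V\times\mathbb F_N^{V\times V}$ is a group under
$$(a,c)(a',c')=(a+a',\ c+c'+B(a,a')).$$
Its identity is denoted by $e$. For $g=(a,c)$, write $g_\rho$ for $a_\rho$, regarded as an integer in $\{0,\dots,N-1\}$.

For each node $\nu$, the elements $(a,0)$ with $a$ supported in $P(\nu)$ form an abelian subgroup $G_\nu$ of order $N^{|P(\nu)|}$. All cosets below are left cosets. Distinct $g,h\in\Gamma$ are *linked* if $g^{-1}h$ belongs to some $G_\nu$. Their *type* is then the deepest node $\rho$ with $g_\rho\ne h_\rho$, so that $g^{-1}h\in G_\rho$.

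**Lemma 4.2.** *Let $Q\ne Q'$ be cosets of $G_\nu$, and let $g\in Q$ and $h\in Q'$ be linked, with type $\rho$.*

(i) *We have $\rho\notin P(\nu)$. Every linked pair $(g',h')\in Q\times Q'$ has type $\rho$ and satisfies $g'_\rho=g_\rho$ and $h'_\rho=h_\rho$.*

(ii) *If $\rho$ and $\nu$ are incomparable, with deepest common ancestor $\mu$, then all these pairs lie in $gG_\mu\times hG_\mu$.*

*Proof.* (i) A linked pair with type in $P(\nu)$ lies in a single coset of $G_\nu$. Coordinates outside $P(\nu)$ are constant on each coset. The type of any linked pair in $Q\times Q'$ is thus the deepest node outside $P(\nu)$ at which the coordinates of $Q$ and $Q'$ differ.

(ii) Write $g^{-1}h=(b,0)$, $g'=g(-a,0)$ and $h'=h(a',0)$, with $a,a'$ supported in $P(\nu)$. Then
$$g'^{-1}h'=(a+b+a',\ B(a,b)+B(b,a')).$$
If $g'$ and $h'$ are linked, the second component vanishes. Every $\tau\in P(\nu)\setminus P(\mu)$ is incomparable with $\rho$. The coordinates $(\tau,\rho)$ and $(\rho,\tau)$ of that component are therefore $a_\tau b_\rho$ and $b_\rho a'_\tau$. As $b_\rho\ne0$, we get $a_\tau=a'_\tau=0$. ∎

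**Theorem 4.3.** *Let $D_1,\dots,D_m$ be distinct regular linkage functions, let $(S,d)$ be any dataset, and let $\mathcal H_1,\dots,\mathcal H_m$ be any binary hierarchies on $S$. Then $d$ extends to a dissimilarity on a finite set $T\supseteq S$ that realizes $\mathcal H_1,\dots,\mathcal H_m$.*

*If all the $D_i$ are affine, one can take $|T|\le c\,|S|$, where $c$ depends only on $D_1,\dots,D_m$.*

*Proof.* We may assume that $n=|S|\ge2$. Take the tree of Lemma 4.1, and renumber the linkage functions so that the depth of $\nu_i$ is nondecreasing in $i$. Let $R\ge1$ bound all entries of all the $K_\nu$.

**Parameters.** Choose $\gamma>1$ so close to $1$ that
$$\gamma^3\varphi_i(K_\nu)<L_i\ \text{ in (S1)},\qquad \gamma\,\varphi_i(K_\nu)<\varphi_i(K_\rho)\ \text{ in (S2)}. \tag{3}$$
Let $\beta=\gamma^{1/(mn)}$. Put $\lambda_i=L_i/\beta$ if $L_i<\infty$, and $\lambda_i=\gamma^2R$ otherwise. Then $\lambda_i<L_i$, and
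$$\lambda_i\ge\gamma^2\varphi_i(K_\nu)\quad\text{for all }\nu\in P(\nu_i). \tag{4}$$
By Lemma 3.5, there are $\delta\in(0,1]$ and $\Lambda\ge\gamma R$ such that, for all $i$ and all $0<a\le1$,
$$\varphi_i(M)>\lambda_i a\quad\text{whenever }M\text{ is }(a,\Lambda,\delta)\text{-sparse}. \tag{5}$$

Rescaling a dataset does not affect its runs, so we may assume that the positive values of $d$ are at least $\Lambda$. Put $t_1=\max d$. Applying Lemma 3.5 repeatedly, and decreasing $\delta$ if necessary, choose $t_1<t_2<\dots<t_{n+1}$ such that, for $1\le s\le n$,
$$\varphi_i(M)>t_s\quad\text{whenever }L_i=\infty\text{ and }M\text{ is }(1/\gamma,\,t_{s+1},\,\delta)\text{-sparse}. \tag{6}$$
Finally, choose the prime $N$, and a multiple $k$ of the size of the matrices $K_\nu$, so that
$$\frac2k+\frac{m+1}{N}\le\delta. \tag{7}$$
Replicate each $K_\nu$ to size $k\times k$, and let $\Omega=\{1,\dots,k\}$.

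For $L_i<\infty$ and distinct $x,y\in S$, put
$$\sigma_i(x,y)=\beta^{\,\ell_i(x,y)-ni-1}.$$
These numbers lie in $[1/\gamma,1/\beta]$. If $j<i$, every value of $\sigma_i$ is smaller than every value of $\sigma_j$.

Let $z_i=(a,0)\in\Gamma$, where $a$ is the unit vector at $\nu_i$, or $a=0$ if $\nu_i$ is the root. The $z_i$ are distinct, and $z_j\in G_{\nu_i}$ implies $j\le i$.

**The dataset.** Let $T=S\times\Gamma\times\Omega$, and identify $x\in S$ with $(x,e,1)$. The dissimilarity between distinct points $(x,g,\omega)$ and $(y,h,\omega')$ is given by the first applicable rule below. Rule (b) is extended by symmetry.

| Rule | Condition | Dissimilarity |
|---|---|---|
| (a) | $x=y$ and $g=h$ | $1/(2\gamma)$ |
| (b) | $x=y$, and $g,h$ are linked with type $\rho$, with $g_\rho<h_\rho$ | $\gamma^{h_\rho/N}K_\rho(\omega,\omega')$ |
| (c) | $x\ne y$, $g=h=e$ and $\omega=\omega'=1$ | $d(x,y)$ |
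| (d) | $x\ne y$, $g=h=z_j$ with $L_j<\infty$, and $\omega=\omega'=2$ | $\sigma_j(x,y)$ |
| (e) | $x\ne y$, and $g,h\in G_{\nu_j}$ for some $j$ with $L_j=\infty$ | the least $t_{\ell_j(x,y)}$ over these $j$ |
| (f) | otherwise | $t_{n+1}$ |

This extends $d$. In the affine case, $\delta$ depends only on the linkage functions, by Lemma 3.5. So do $k$ and $N$, and $|T|=k|\Gamma|\,n$ gives the size bound.

Call a point *marked* if its last coordinate is $1$ or $2$. A *$\nu$-block* is a set $\{x\}\times Q\times\Omega$, where $Q$ is a coset of $G_\nu$. Fix $i$ and an arbitrary run with $D_i$.

**Step 1: the run reaches the partition into $\nu_i$-blocks.**

Inside a root-block the dissimilarities equal $1/(2\gamma)$, and all others are at least $1/\gamma$. By (1), the run first reaches the partition into root-blocks.

Suppose that it has reached the partition into $\pi$-blocks, where $\pi$ is the parent of $\nu\in P(\nu_i)$. Put $w=\varphi_i(K_\nu)$. Each $\nu$-block consists of $\pi$-blocks $B_0,\dots,B_{N-1}$, indexed by the coordinate $g_\nu$. We claim that, until all $\nu$-blocks are formed, each of them is partitioned into current clusters of the form
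$$B_0\cup\dots\cup B_q,\quad B_{q+1},\quad\dots,\quad B_{N-1},$$
where $q$ depends on the block.

Assume that this holds at some step. The matrix between two clusters in the same $\nu$-block is, up to transposition, a replication of $\gamma^{r/N}K_\nu$, where $r$ is the largest index involved. Its value $\gamma^{r/N}w$ is less than $\gamma w$. Within the block, it is smallest only for the pair $B_0\cup\dots\cup B_q$, $B_{q+1}$. It therefore suffices to show that two clusters in different $\nu$-blocks have value greater than $\gamma w$.

If they belong to different objects $x\ne y$, the entries below $\Lambda$ come from rule (d) and join marked points. The matrix is $(1/\gamma,\Lambda,\delta)$-sparse. By (5) and (4), its value exceeds $\lambda_i/\gamma\ge\gamma w$.

If they belong to the same object and rule (b) supplies no entry, the value is $t_{n+1}>\gamma w$. Otherwise, by Lemma 4.2(i), the linked pairs have a common type $\rho\notin P(\nu)$ and a common orientation. There are two cases.

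- The node $\rho$ descends from $\pi$. The matrix then dominates a replication of $K_\rho$ or of its transpose. Its value is at least $\varphi_i(K_\rho)>\gamma w$, by (3).
- The node $\rho$ is incomparable with $\pi$. The deepest common ancestor $\mu$ of $\rho$ and $\nu$ is then strictly above $\pi$, so $|G_\mu|\le|G_\pi|/N$. Both clusters are unions of $\pi$-blocks, so Lemma 4.2(ii) shows that the matrix is $(1,\Lambda,\delta)$-sparse. Its value exceeds $\lambda_i>\gamma w$.

This proves the claim, and Step 1 follows by induction along $P(\nu_i)$.

Write $G=G_{\nu_i}$, and $\widetilde X=X\times G\times\Omega$ for $X\subseteq S$. Then $\widetilde X\cap S=X$. It remains to show that, until $\widetilde S$ is formed, every current cluster meeting $\widetilde S$ is a set $\widetilde X$ with $X\in\mathcal H_i$.

**Step 2: the case $L_i<\infty$.**

We show inductively that every current cluster has the form $X\times Q\times\Omega$, where $Q$ is a coset of $G$, and that $X\in\mathcal H_i$ when $Q=G$.

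Consider two current clusters $\widetilde X$ and $\widetilde Y$. The entries below $\Lambda$ between them come from rule (d) with $z_j\in G$, hence with $j\le i$. They join marked points, and the smallest is $\sigma=\beta^{\,\ell_i(X,Y)-ni-1}$. By (5) and the definition of $L_i$,
$$L_i\,\sigma/\beta<D_i(\widetilde X,\widetilde Y)\le L_i\,\sigma\le\lambda_i. \tag{8}$$
In particular, a smaller $\ell_i(X,Y)$ gives a strictly smaller value.

Now consider clusters $X\times Q\times\Omega$ and $Y\times Q'\times\Omega$ with $Q\ne Q'$. The entries not given by rule (b) are at least $\Lambda$. Suppose that $Q\times Q'$ contains linked pairs whose type $\rho$ descends from $\nu_i$. By Lemma 4.2(i), the matrix dominates a replication of $K_\rho$ or of its transpose, and its value is at least $L_i>\lambda_i$ by (S3). In all other cases Lemma 4.2 shows that the matrix is $(1,\Lambda,\delta)$-sparse, so its value again exceeds $\lambda_i$.

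By (8), clusters with different cosets are not merged before $\widetilde S$ is formed. A merge of two clusters with the same coset $Q\ne G$ preserves the induction hypothesis. If $\widetilde X$ and $\widetilde Y$ are merged, then $X\cup Y\in\mathcal H_i$ by (8) and Lemma 3.1.

**Step 3: the case $L_i=\infty$.**

Here $\nu_i$ is a leaf. We show inductively that the current clusters are sets $\widetilde X$ with $X\in\mathcal H_i$, together with the $\nu_i$-blocks outside $\widetilde S$.

Call a point *special* if it is marked, or if its second coordinate lies in $G_{\nu_j}$ for some $j\ne i$ with $L_j=\infty$. For such a $j$, the nodes $\nu_i$ and $\nu_j$ are distinct leaves, so $|G\cap G_{\nu_j}|\le|G|/N$. A coset of $G$ meets $G_{\nu_j}$ in the empty set or in a coset of $G\cap G_{\nu_j}$. The special points therefore make up at most a fraction $2/k+m/N$ of any current cluster.

Consider two current clusters $\widetilde X$ and $\widetilde Y$, and let $\ell=\ell_i(X,Y)$. All entries between them are at most $t_\ell$, and those below $t_\ell$ join two special points. By (1), (6) and (7),
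$$t_{\ell-1}<D_i(\widetilde X,\widetilde Y)\le t_\ell\le t_n. \tag{9}$$

In any other pair of current clusters, one cluster lies outside $\widetilde S$. An entry below $t_{n+1}$ then either joins two special points or comes from rule (b). In the latter case its type is incomparable with the leaf $\nu_i$. By Lemma 4.2, such entries involve at most a fraction $1/N$ of each cluster. The matrix is thus $(1/\gamma,t_{n+1},\delta)$-sparse by (7), and its value exceeds $t_n$ by (6).

Hence only pairs $\widetilde X,\widetilde Y$ are merged before $\widetilde S$ is formed. By (9) and Lemma 3.1, each such merge has $X\cup Y\in\mathcal H_i$.

In both cases, the trace of the run on $S$ is contained in $\mathcal H_i$, and therefore equals $\mathcal H_i$. ∎

If the dissimilarities on $S$ are not given in advance, the Apresjan hierarchy can be prescribed as well.

**Theorem 4.4.** *Let $D_1,\dots,D_m$ be distinct regular linkage functions. Let $\mathcal A$ be a hierarchy and $\mathcal H_1,\dots,\mathcal H_m$ binary hierarchies on a finite set $S$. The following are equivalent.*

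(i) *$\mathcal A\subseteq\mathcal H_1\cap\dots\cap\mathcal H_m$.*

(ii) *Some dataset containing $S$ realizes $\mathcal H_1,\dots,\mathcal H_m$ and has an Apresjan hierarchy whose trace on $S$ is $\mathcal A$.*

*If all the $D_i$ are affine, the dataset in (ii) can be taken Euclidean.*

*Proof.* Proposition 3.2 shows that (ii) implies (i).

Assume (i). Add to the family two new regular linkage functions, for instance of the form $\alpha\min+(1-\alpha)\max$. Order the children of each non-singleton member of $\mathcal A$. Obtain $\mathcal H_{m+1}$ from $\mathcal A$ by adding the unions of initial segments of children, and $\mathcal H_{m+2}$ by adding the unions of final segments. These hierarchies are binary, and their intersection is $\mathcal A$.

By Proposition 3.2, in any realization of all $m+2$ hierarchies the trace of the Apresjan hierarchy is contained in $\mathcal A$. It therefore suffices to find a realization in which every member of $\mathcal A$ is the trace of an Apresjan cluster.

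We use induction on $|S|$, the case $|S|=1$ being trivial. Let $C_1,\dots,C_r$ be the children of $S$ in $\mathcal A$. They belong to every $\mathcal H_i$. The induction hypothesis gives suitable datasets $T_1,\dots,T_r$ for the traces of the hierarchies on $C_1,\dots,C_r$. By Lemma 3.6, substitution allows us to multiply the cardinality of any $T_j$ by any positive integer, each object being represented by one of its copies. We may thus assume that all the $T_j$ have the same cardinality.

Contracting each $C_j$ to a point turns the $\mathcal H_i$ into binary hierarchies on $\{1,\dots,r\}$. Theorem 4.3 gives a dataset $T_0$ realizing them. Substitute $T_j$ for the point $j$ of $T_0$, and arbitrary datasets of the same cardinality for its other points. By Lemma 3.6, the result has the required properties. The Euclidean assertion follows from Remark 3.7(b). ∎

The linear bound in Theorem 4.3 has the right order of magnitude.

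**Proposition 4.5.** *Let $D_1,D_2$ be any two linkage functions, and let $|S|=4r$. There are two binary hierarchies on $S$ whose every realization has $|T\setminus S|\ge|S|/8$.*

*Proof.* Split $S$ into $r$ quadruples $\{x,y,u,v\}$. Choose $\mathcal H_1$ containing all the pairs $\{x,y\}$ and $\{u,v\}$, and $\mathcal H_2$ containing all the pairs $\{x,u\}$ and $\{y,v\}$.

In a realization, fix one run for each linkage function. Within each run, the smallest clusters containing its prescribed pairs are disjoint. Suppose that $|T\setminus S|<r/2$. Then fewer than $r$ of these clusters, counted over both runs, contain an added point. So for some quadruple, all four pairs are themselves clusters of their respective runs.

By symmetry, assume that $\{x,y\}$ has the least dissimilarity of the four. Just before the second run forms the first of $\{x,u\}$ and $\{y,v\}$, the points $x$ and $y$ are still singletons, and merging them is a valid choice. This yields a $D_2$-linkage hierarchy whose trace is not $\mathcal H_2$, a contradiction. ∎

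## 5 Standard linkage functions, for which three points per object suffice

In this section, $D_1,\dots,D_7$ denote the single, complete, median, Hausdorff, minimax, average and weighted average linkages, in that order. Every $D_i$-linkage hierarchy contains the Apresjan hierarchy [7, Theorem 5.3]. For $X\subseteq S$, write $\widehat X=X\times\{1,2,3\}$.

**Theorem 5.1.** *Let $\mathcal A$ be a hierarchy and $\mathcal H_1,\dots,\mathcal H_7$ binary hierarchies on $S$. Then $\mathcal A\subseteq\mathcal H_1\cap\dots\cap\mathcal H_7$ if and only if there is a Euclidean distance on $\widehat S$ such that, for every nonempty $X\subseteq S$:*

(i) *$\widehat X$ is an Apresjan cluster if and only if $X\in\mathcal A$;*

(ii) *for every $i$ and every $D_i$-linkage hierarchy $\mathcal C$, we have $\widehat X\in\mathcal C$ if and only if $X\in\mathcal H_i$.*

*Proof.* The inclusion is necessary by the result just quoted. For sufficiency, Remark 3.7(b) shows that it is enough to construct a dissimilarity with properties (i) and (ii).

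Inside each triple $\widehat x$, put dissimilarity $1/4$ between the first two points and $1/2$ for the other two pairs. Order $S$ linearly. For $x<y$, let $d[\widehat x,\widehat y]$ be obtained by adding $20\,\ell_{\mathcal A}(x,y)$ to every entry of
$$\begin{pmatrix}6&4&1\\5&3&8\\2&9&7\end{pmatrix}+\varepsilon E,\qquad E=\begin{pmatrix}\ell_5&u&\ell_1\\ \ell_3&\ell_4&0\\0&\ell_2&v\end{pmatrix},$$
where $\ell_i$ stands for $\ell_i(x,y)$.

With $w=(\frac14,\frac14,\frac12)$, choose $u$ and $v$ so that
$$\tfrac19\sum_{a,b}E_{ab}=\ell_6,\qquad \sum_{a,b}w_aw_bE_{ab}=\ell_7.$$
This is possible because $u$ and $v$ have coefficients $(\frac19,\frac19)$ in the first equation and $(\frac1{16},\frac14)$ in the second. Take $\varepsilon>0$ so small that all entries of all the matrices $\varepsilon E$ have absolute value below $1/4$.

Every run first forms all the triples, and in each triple it merges the first two points first. Suppose that afterwards the current clusters are sets $\widehat X$ with $X\in\mathcal H_i$. Take two of them, $\widehat X$ and $\widehat Y$. Since $\mathcal A\subseteq\mathcal H_i$, the function $\ell_{\mathcal A}$ has a constant value $s$ on $X\times Y$, namely the size of the smallest member of $\mathcal A$ containing $X\vee Y$. We claim that
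$$D_i(\widehat X,\widehat Y)=20s+\kappa_i+\varepsilon\,\ell_i(X,Y),\qquad(\kappa_1,\dots,\kappa_7)=\left(1,9,5,3,6,5,\tfrac{43}{8}\right). \tag{10}$$

*Single, complete and average linkages.* Each $3\times3$ block of $d[\widehat X,\widehat Y]$ has the stated minimum, maximum or mean, respectively.

*Weighted average linkage.* The value between two triples is the mean of their block with weights $w_aw_b$, which is the stated value. Later values are averages of these.

*Median linkage.* Each block has four entries below the stated value, one equal to it, and four above it.

*Hausdorff linkage.* In each block, the entry $(2,2)$ is the minimum of its row and of its column, and it equals the stated value. All other rows and columns have smaller minima.

*Minimax linkage.* In each block, the entry $(1,1)$ is the maximum of its row and of its column, and it equals the stated value. All other rows and columns have larger maxima, so no centre gives a smaller value. Each centre $(x,1)$ gives exactly this value, because its dissimilarities within its own cluster are smaller.

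The right side of (10) increases by at least $\varepsilon$ when $X\vee Y$ is strictly enlarged. By Lemma 3.1, the next merge again produces a set $\widehat X$ with $X\in\mathcal H_i$. This proves (ii).

If $X\in\mathcal A$, the dissimilarities inside $\widehat X$ are below $20|X|+10$, and those leaving it exceed $20|X|+20$. So $\widehat X$ is an Apresjan cluster.

Conversely, suppose that $\widehat X$ is an Apresjan cluster and $X\notin\mathcal A$. Let $C$ be the smallest member of $\mathcal A$ containing $X$. As Apresjan clusters are nested or disjoint, $X$ is a union of at least two, but not all, of the children of $C$. Take $x,y\in X$ in different children, and $z\in C\setminus X$. The point $(x,3)$ has dissimilarity above $20|C|+7$ to some point of $\widehat y$, and below $20|C|+3$ to some point of $\widehat z$. This contradiction proves (i). ∎

The disagreement between the methods need not vanish as the sample size grows.

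**Corollary 5.2.** *Let $\mathcal H_1,\dots,\mathcal H_7$ be any binary hierarchies on a set $S$ of size $n$. There is a probability density on $\mathbb R^{3n-1}$, supported on disjoint sets $W_x$ ($x\in S$) of mass $1/n$ each, with the following property. With probability tending to $1$ as the size of an i.i.d. sample grows, for all $i$ and all $X\in\mathcal H_i$, the sample points in $\bigcup_{x\in X}W_x$ form a cluster of every $D_i$-linkage hierarchy.*

*Proof.* Use the Euclidean configuration above, with $\mathcal A$ consisting of $S$ and the singletons. Take the uniform density on the balls of radius $r$ around its $3n$ points, where $4r<\min(\varepsilon,1/4)$. Let $W_x$ be the union of the three balls belonging to $x$.

Once every ball contains a sample point, each run first merges the points of each ball, and then merges the three balls of each $W_x$ in the same order as before. The empirical masses of the balls tend to $1/(3n)$. Hence (10) holds with an error of at most $2r+o(1)$. For the median, this uses the fact that the four lower positions of the blocks carry a proportion of the entries tending to $4/9<1/2$, and likewise for the four upper positions. With probability tending to $1$, all errors are below $\varepsilon/2$, and Lemma 3.1 applies as before. ∎

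**Remark 5.3** (Two points per object do not suffice). Suppose that each object $x$ is replaced by a pair $\widehat x$ that is an Apresjan cluster. Let $\widehat x,\widehat y$ be two pairs whose mean dissimilarity $\mu$ is smallest.

With the average or the weighted average linkage, the first merge that is not inside a pair joins two complete pairs, at a value of at least $\mu$. The dissimilarities inside $\widehat x$ and $\widehat y$ are below $\mu$, so both pairs are complete by then, and merging them is a valid choice. Condition (ii) would thus force $\mathcal H_6$ and $\mathcal H_7$ to share a two-element cluster. This is an additional constraint when $|S|\ge3$.

For some pairs of standard linkage functions, the Apresjan clusters remain the only obstruction even when no point is added.

**Proposition 5.4.** *Let $D$ be the complete, average or weighted average linkage, and let $\mathcal G,\mathcal H$ be binary hierarchies on $S$. There is a dissimilarity on $S$, taking distinct values on distinct pairs, whose only single-linkage hierarchy is $\mathcal G$ and whose only $D$-linkage hierarchy is $\mathcal H$, if and only if every two-element member of $\mathcal G$ belongs to $\mathcal H$.*

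*Proof.* In the absence of ties, a two-element single-linkage cluster consists of strict mutual nearest neighbours. It is thus an Apresjan cluster, which proves necessity.

Conversely, for each non-singleton $C\in\mathcal G$, choose an edge between its two children that has an endpoint in a two-element member of $\mathcal G$. This is possible because every non-singleton member of $\mathcal G$ contains a two-element member. Give this edge dissimilarity $|C|$. The chosen edges form a spanning tree. Give every other pair $x,y$ the dissimilarity $t^{\ell_{\mathcal H}(x,y)}$, where $t>4^n$ and $n=|S|$.

For disjoint $X,Y\in\mathcal G$, the single linkage is at least $\ell_{\mathcal G}(X,Y)$, with equality if $X\cup Y\in\mathcal G$. By Lemma 3.1, it produces $\mathcal G$.

A run with $D$ first forms the two-element members of $\mathcal G$, which belong to $\mathcal H$. Afterwards, any two current clusters $X,Y\in\mathcal H$ are joined by a pair that is not a tree edge. Indeed, if a tree edge $ab$ joins them, we may assume that $a$ lies in an already formed pair $\{a,a'\}\in\mathcal G$, and then $a'b$ is not a tree edge.

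In both kinds of average, each entry has weight at least $4^{-n}$. For all three linkage functions, we therefore have $t^{\ell-1}<D(X,Y)\le t^{\ell}$, where $\ell=\ell_{\mathcal H}(X,Y)$. By Lemma 3.1, the run produces $\mathcal H$. Finally, Remark 3.7(a) allows us to remove all ties by a small perturbation. ∎

## 6 Final remarks

The inclusion studied by Bertrand and Diatta is the only relation that holds in general between the hierarchies induced on a subset of the data by finitely many distinct regular linkage functions. The same is true of the seven standard linkage functions above the level of three-point clusters. In particular, even if all members of a finite panel of regular linkage functions agree on a set of objects, this alone implies nothing about the hierarchy that another regular linkage function induces on it.

These are worst-case results, and they do not cover the linkage functions based on centroids. The constant in Theorem 4.3 is very large, and for linkage functions that are not affine the dissimilarity constructed need not be a metric. Two questions remain open. The first is whether, when objects are represented by groups of points as in Theorem 5.1, these groups can make up almost all of the dataset in Theorem 4.4. The second is which further relations between the standard linkage functions appear in a Euclidean space of fixed dimension.
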